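# The price of singular damping in energy shaping control of the Chaplygin sleigh

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy shaping controller of Ferguson, Donaire and Middleton regulates the Chaplygin sleigh with the help of a damping coefficient $k/\theta^2$, which stops the heading $\theta$ from reaching zero. In this paper we keep their potential and allow an arbitrary coefficient $d(|\theta|)\ge 0$. We show that if all solutions exist for all time, then the configuration error is non-integrable along every solution whose momentum tends to zero. The coefficient $k|\theta|^{-\alpha}$ gives global existence exactly when $\alpha\ge1$. For $\alpha=1$ and suitable gains, every solution decays at the optimal power rate $1/t$. If the singular damping is removed, only a null set of solutions reaches the singularity. All the others converge exponentially, provided that their energy is small or that the gains and friction satisfy an explicit inequality. We also characterise the rates $\exp(-\varphi(t))$, with $\varphi$ concave, that can be attained by keeping $k/\theta^2$ and changing the potential.

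## 1. Introduction

Nonholonomic mechanical systems admit no smooth, static, asymptotically stabilising feedback (Brockett, 1983). One remedy is to design the feedback in singular coordinates, which can give exponential convergence (Astolfi, 1996). Passivity-based designs include the non-smooth potential of Fujimoto et al. (2012) and, for kinematic models, the smooth regulator of Yi et al. (2019).

Ferguson et al. (2018a) combined singular coordinates with energy shaping to regulate the Chaplygin sleigh without knowledge of its inertia or friction. Their potential is undefined at $\theta=0$, so they inject the damping $k/\theta^2$ and use an energy estimate to show that this set is never reached. The same damping is used for chained systems in (Ferguson et al., 2018b). Both works prove that the configuration converges. Neither gives a rate or determines how much damping is needed.

Here we show that damping of this kind is incompatible with fast convergence. For the potential of Ferguson et al. (2018a), every coefficient $d(|\theta|)$ that keeps all solutions off the singular set forces $\int_0^\infty|q|\,\mathrm dt=\infty$ along every solution that comes to rest. Two examples, each valid under an explicit parameter condition, show the limits of this bound. The coefficient $k/|\theta|$ protects every solution and gives the rate $1/t$. The coefficient $d=0$ loses a null set of solutions and makes all the others converge exponentially.

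The closest earlier threshold that we know of is for the Cucker–Smale model, where the weight $s^{-\alpha}$ prevents collisions exactly when $\alpha\ge1$ (Carrillo et al., 2017). From that work we take the idea of integrating a momentum equation to bound a primitive of the singular coefficient. The difficulty for the sleigh is that the potential itself exerts a torque of order $1/\theta$, with no fixed sign. We construct a corrected momentum on which this torque is repulsive, up to integrable errors. We also borrow two devices from celestial mechanics: time rescaling at a collision (McGehee, 1974), and volume estimates showing that collisions are improbable (Saari, 1971).

Section 2 states the problem and Section 3 introduces the control laws. The lower bounds are proved in Section 4 and the complementary upper bounds in Section 5. Section 6 gives an example and Section 7 concludes.

**Notation:** Positive constants $c$, $C$ and the constants in $O(\cdot)$ may depend on the sleigh, the controller and an upper bound for the initial energy. We write $X\asymp Y$ for $cY\le X\le CY$.

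## 2. Problem formulation

### 2.1 Chaplygin sleigh model

The sleigh has configuration $q=(x,y,\theta)\in\mathbb R^3$, momentum $p\in\mathbb R^2$ and velocity $\nu=(v,\omega)=(p_1/m,\,p_2/I)$. Its dynamics are

$$\dot q=Q(q)\nu,\qquad \dot p=[J(p)-D(q,p)]\nu+u, \tag{1}$$

where $Q(q)\nu=(v\cos\theta,\,v\sin\theta,\,\omega)$ and $J(p)\nu=ml\,(\omega^2,-v\omega)$. Here $m>0$ is the mass, $I>0$ is the inertia about the contact point and $l$ is the offset of the centre of mass. The friction matrix $D=D^\top\ge0$ is of class $C^1$.

### 2.2 Problem statement

Our control laws are defined on $U=\{(q,p):\theta\ne0\}$. A maximal solution on $[0,T)$ is *complete* if $T=\infty$, and *collides* otherwise. We call $U$ positively invariant if no solution collides. The problem is to determine which damping makes $U$ positively invariant, and how fast $q$ can then converge to zero.

## 3. Discontinuous control law

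### 3.1 A family of regulation laws

Following Ferguson et al. (2018a), define $w=(\theta,\xi,a)$ on $U$ by

$$x\cos\theta+y\sin\theta=\theta(\xi+a),\qquad x\sin\theta-y\cos\theta=\tfrac12\theta^2a. \tag{2}$$

We consider the control laws

$$u=-Q^\top\nabla_qV-\hat D\nu-\begin{bmatrix}0\\ d(|\theta|)\,\omega\end{bmatrix},\qquad V=W(|\theta|)+\tfrac12l_2\xi^2+\tfrac12l_3a^2, \tag{3}$$

with constants $l_2,l_3>0$ and $\hat D=\hat D^\top>0$. The functions $d\ge0$ and $W'>0$ are locally Lipschitz on $(0,\infty)$, with $W(0+)=0$ and $W(\infty)=\infty$. We call $W$ *quadratic* if $W=\frac12l_1\theta^2$ with $l_1>0$. The original controller has quadratic $W$ and $d=k/\theta^2$, where $k>0$.

Reversing the signs of $(y,\theta,p_2)$ gives a closed loop of the same form. We therefore take $\theta>0$ in all proofs.

### 3.2 Closed-loop dynamics

Put

$$\beta=1-\frac{2l_3}{l_2},\qquad \eta=v-a\omega,\qquad R=D+\hat D,\qquad f=(J-R)\nu,\qquad E=\theta^2+\xi^2+|\nu|^2,$$

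and let $R_{ij}$ be the entries of $R(0,0)$. Differentiating (2) and using (3) gives $\dot\theta=\omega$ and

$$\begin{aligned}
\theta\dot\xi&=\eta-3\xi\omega-\tfrac12\theta^2a\omega,\\
\theta\dot a&=2\xi\omega,\\
m\dot v&=-l_2\xi/\theta+f_1,\\
I\dot\omega&=l_2\xi(3\xi+\beta a)/\theta-W'(\theta)-d(\theta)\omega+f_2+\tfrac12l_2\theta a\xi .
\end{aligned} \tag{4}$$

The energy $\mathcal H_d=\frac12mv^2+\frac12I\omega^2+V$ satisfies

$$\dot{\mathcal H}_d=-\Delta,\qquad \Delta=\nu^\top R\nu+d(\theta)\omega^2\ge c|\nu|^2+d(\theta)\omega^2. \tag{5}$$

*Remark.* Equations (4) follow the definition $Q_w=(\partial w/\partial q)Q$ of Ferguson et al. (2018a). The entries of $Q_w$ displayed in the arXiv version of that paper correspond instead to the coordinates $(\theta,\theta\xi,a)$.

**Lemma 1.** *Along every maximal solution, $(w,p)$ is bounded and $|q|\asymp|\theta|$. The functions $\Delta$, $|\nu|^2$ and $\xi^2$ are integrable on $[0,T)$, and $\theta\to0$ as $t\to T$.*

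**Proof.** Boundedness and the integrability of $\Delta$ and $|\nu|^2$ follow from (5). Then (2) gives $|q|\asymp\theta$. Since $f=O(|\nu|)$,

$$\frac{\mathrm d}{\mathrm dt}(m\theta\xi v)=-l_2\xi^2+O(|\nu|^2+|\xi||\nu|)\le-\tfrac12l_2\xi^2+C|\nu|^2, \tag{6}$$

so $\xi^2$ is integrable.

If $T<\infty$, then $\theta$ has a limit because $\omega$ is bounded, and this limit is zero by maximality. Suppose that $T=\infty$ and that the solution has a limit point in $U$. The energy is constant on the solution through that point, so $\nu\equiv0$ on it. Then (4) gives $\xi=0$ and $W'(\theta)=0$, which is impossible. ∎

## 4. Invariance analysis and lower bounds

The energy argument of Ferguson et al. (2018a) excludes collisions when $\sqrt d$ is non-integrable at zero. To replace $\sqrt d$ by $d$, we first derive a momentum balance. It then yields both the invariance threshold and the lower bound.

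### 4.1 Momentum balance

The indefinite torque $\beta l_2a\xi/\theta$ in (4) cancels in the derivative of

$$P=I\omega+\beta mav.$$

Indeed,

$$\dot P+d(\theta)\omega+W'(\theta)=\frac{3l_2\xi^2+2\beta m\xi v\omega}{\theta}+\chi, \tag{7}$$

where $\chi=\beta af_1+f_2+\frac12l_2\theta a\xi=O(|\xi|+|\nu|)$.

To leading order, $\chi$ is a total derivative. As $f=-R(0,0)\nu+O(E)$, we have $\chi=c_1(a)v+c_2(a)\omega+O(E)$ with affine functions $c_1,c_2$. Set $B=c_1(a)\theta(\xi+a)+c_2(a)\theta$. The derivative of $\theta(\xi+a)$ is $v-\frac12\theta^2a\omega$, and $\theta\dot a=O(E)$. Hence

$$\chi=\dot B+O(E),\qquad B=O(\theta). \tag{8}$$

For later use, multiplying (7) by $\theta^j$, $j=1,2$, gives

$$\frac{\mathrm d}{\mathrm dt}(\theta^jP)+\theta^jd(\theta)\omega+\theta^jW'(\theta)=O\big(\xi^2+|\nu|^2+\theta^j(|\xi|+|\nu|)\big). \tag{9}$$

The cubic term in (7) still has no sign. When $\omega$ is small, a further correction removes it for every $d$.

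**Lemma 2.** *Let $W'$ be bounded on $(0,1]$ and define*

$$\Psi=P-\frac{2mI}{3l_2}\,\omega^3+\Big(1+\frac{\beta^2m^2}{l_2}\Big)\omega^2\xi\eta .$$

*For each bound on the initial energy there are $\omega_0,C>0$, independent of $d$, such that*

$$\dot\Psi+d(\theta)\omega+W'(\theta)\ge l_2\xi^2/\theta+\chi-C\Delta\qquad\text{whenever }|\omega|\le\omega_0. \tag{10}$$

**Proof.** See Appendix A. ∎

**Lemma 3.** *Let $W'$ be bounded on $(0,1]$, and suppose that one of the following holds:*

- *(a) $\liminf_{\theta\downarrow0}\theta\, d(\theta)>0$;*
- *(b) $l_2=2l_3$;*
- *(c) $|\omega|\le\omega_0$ along the solution.*

*Then, for all $0\le s\le t<T$,*

$$\int_{\theta(t)}^{\theta(s)}d(r)\,\mathrm dr\le C+\int_s^t\big(W'(\theta)+C\theta^2\big)\,\mathrm dt'. \tag{11}$$

**Proof.** In case (a), completing the square bounds the fraction in (7) below by $-C\omega^2/\theta\ge-C\Delta$. In case (b), $\beta=0$ and the fraction is non-negative. In case (c), use (10) in place of (7). Now integrate from $s$ to $t$ and apply (8). The functions $P$, $\Psi$ and $B$ are bounded, and $\Delta+\xi^2+|\nu|^2$ is integrable. ∎

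### 4.2 The invariance threshold

**Proposition 4.** *Let $W'$ be bounded on $(0,1]$.*

*(i) If $\int_0^1d<\infty$, there are colliding solutions of arbitrarily small energy.*

*(ii) If $\int_0^1d=\infty$, no solution with $\mathcal H_d(0)<h$ collides, where $h>0$ is independent of $d$. If (a) or (b) of Lemma 3 also holds, no solution collides.*

*In particular, for $d=k\theta^{-\alpha}$ and any gains, $U$ is positively invariant if and only if $\alpha\ge1$.*

**Proof.** For (ii), take $\omega_0$ for the energy bound $1$ and put $h=\min(1,I\omega_0^2/2)$. Then $\mathcal H_d(0)<h$ implies (c), so (11) holds in every case considered. At a collision its left side would diverge while its right side stayed bounded.

For (i), fix any $\omega_*>0$. We construct a solution along which $\theta\to0$ and

$$X=(\xi,\eta)\to0,\qquad Y=(a,\,\omega+\omega_*)\to0.$$

Near $X=Y=0$ we may use $\sigma=-\log\theta$ as the independent variable. Then (4) becomes

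$$\frac{\mathrm dX}{\mathrm d\sigma}=A_1(X,Y)X+O(\rho),\qquad \frac{\mathrm dY}{\mathrm d\sigma}=A_2(X,Y)X+O(\rho),$$

where $A_1,A_2$ are smooth, $\rho=\theta\,(1+W'(\theta)+d(\theta))$ and

$$A_1(0,0)=\begin{bmatrix}3&1/\omega_*\\-(l_2/m+2\omega_*^2)/\omega_*&0\end{bmatrix}.$$

By hypothesis, $\int_0^\infty\rho\,\mathrm d\sigma=\int_0^1(1+W'+d)\,\mathrm d\theta<\infty$.

The matrix $A_1(0,0)$ has positive trace and determinant, so its eigenvalues have positive real parts. In a suitable Euclidean norm, therefore,

$$\frac{\mathrm d}{\mathrm d\sigma}\|X\|\ge c\|X\|-C\rho$$

almost everywhere, as long as $(X,Y)$ lies in a fixed small ball about the origin. Solve backwards from $X(n)=Y(n)=0$. While the solution remains in the ball,

$$\|X(\sigma)\|+c\int_\sigma^n\|X\|\le C\int_\sigma^\infty\rho,\qquad |Y(\sigma)|\le C\int_\sigma^\infty\rho .$$

Thus, for a large $\sigma_0$ independent of $n$, it stays in the ball of half the radius on $[\sigma_0,n]$. Let $n\to\infty$ along a subsequence for which the values at $\sigma_0$ converge. Continuous dependence gives a solution on $[\sigma_0,\infty)$ with $|X|+|Y|\le C\int_\sigma^\infty\rho$.

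Along this solution $\dot\theta\to-\omega_*$, so it collides. Its energy tends to $I\omega_*^2/2$. Taking $\omega_*$ small and starting near the collision proves (i). ∎

### 4.3 The lower bound

By Proposition 4, invariance requires the damping to exert an infinite impulse on the way to $\theta=0$. Inequality (11) says that, up to a term of order $\theta^2$, the torque $W'(\theta)$ must overcome all of it.

**Proposition 5.**

*(i) Let $W'(\theta)=O(\theta^\gamma)$ as $\theta\downarrow0$, where $0<\gamma\le1$. Let $d$ be any coefficient that makes $U$ positively invariant. Then every solution with $p\to0$ satisfies*

$$\int_0^\infty|q(t)|^\gamma\,\mathrm dt=\infty .$$

*In particular, $(q,p)$ does not tend to zero exponentially along any solution. For quadratic $W$ the conclusion holds with $\gamma=1$.*

*(ii) If $W$ is quadratic and $d=k\theta^{-\alpha}$ with $\alpha\ge1$, then every solution satisfies $\liminf_{t\to\infty}t^{1/\alpha}|q(t)|>0$.*

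**Proof.** (i) Proposition 4(i) gives $\int_0^1d=\infty$. After a shift of time, (c) holds. Since $\theta\to0$, the left side of (11) diverges as $t\to\infty$. The integrand on the right is $O(\theta^\gamma)$, and $\theta\le|q|$.

(ii) Condition (a) holds, so the left side of (11) is at most $C_1+C_1\int_s^t\theta$ for some $C_1$. Choose $\Lambda>1$ with $k\log\Lambda\ge C_1+1$. For large $t$ we have $r:=\Lambda\theta(t)<\min(1,\theta(0))$. Let $s$ be the last time before $t$ at which $\theta(s)=r$. Then

$$C_1+r^{1-\alpha}\le kr^{1-\alpha}\log\Lambda\le\int_{r/\Lambda}^{r}k\theta^{-\alpha}\,\mathrm d\theta\le C_1+C_1tr .$$

Hence $r^\alpha\ge1/(C_1t)$. ∎

## 5. Attainable rates

For quadratic $W$, Proposition 5 excludes every rate $t^{-1}(\log t)^{-1-\varepsilon}$ with $\varepsilon>0$. We now show that $1/t$ is attained, and that the bound fails once a null set of collisions is allowed. We then consider changing the potential instead of the damping.

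The first two results use the auxiliary energies

$$e=\tfrac12(mv^2+l_2\xi^2),\qquad G=\beta e+\tfrac12I\omega^2+\tfrac12l_1\theta^2 .$$

If $\beta>0$, then $G\asymp E$. For quadratic $W$, (4) gives

$$\dot G=3(1-\beta)l_2\,\xi^2\omega/\theta-d(\theta)\omega^2+\beta vf_1+\omega f_2+O(\theta E), \tag{12}$$

and (9) gives

$$\frac{\mathrm d}{\mathrm dt}(\theta P)+\theta\, d(\theta)\omega\le-\tfrac12l_1\theta^2+C(\xi^2+|\nu|^2). \tag{13}$$

When $\theta\, d(\theta)$ is constant, (13) and Lemma 1 show that $E$ is integrable.

### 5.1 Critical damping

**Proposition 6.** *Let $W$ be quadratic, $d=k/\theta$ and $l_2\ge8l_3$. For every sleigh (1), every solution starting in $U$ is complete and satisfies*

$$p(t)\to0,\qquad t\,|\theta(t)|\to k/l_1 .$$

*In particular, $|q(t)|\asymp1/t$ for large $t$.*

**Proof.** Completeness follows from Proposition 4.

We first show that $E\to0$. In the time $\tau=\int\mathrm dt/\theta$, system (4) extends to a $C^1$ system on $\mathbb R^5$. The limit set of the solution is invariant and lies in $\{\theta=0\}$. On it the energy is constant and $\mathrm d\mathcal H_d/\mathrm d\tau=-k\omega^2$. Along any orbit in this set, therefore, $\omega\equiv0$, $a$ is constant and $\xi(3\xi+\beta a)\equiv0$. Thus $\xi$ is constant, which gives $v\equiv0$ and then $\xi\equiv0$.

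Next we show that $e/\theta$ and $\omega^2/\theta$ are integrable. By (4),

$$\frac{\mathrm d}{\mathrm dt}(m\xi v)=\frac{mv^2-l_2\xi^2+O(|v\omega|)}{\theta}+O(E). \tag{14}$$

Put $\Theta=\theta\exp\big[(P+\frac32m\xi v-B)/k\big]$, so that $\Theta/\theta\to1$. By (7), (8) and (14),

$$k\,\frac{\dot\Theta}{\Theta}=-l_1\theta+\frac{3e+O(|v\omega|)}{\theta}+O(E). \tag{15}$$

For large $t$ the right side is at least $(2e-C\omega^2)/\theta-C\theta$. Also $\beta vf_1+\omega f_2\le-cv^2+C\omega^2$. Using (12), $l_2\xi^2\le2e$ and $G\ge\beta e$, we obtain

$$\Theta\,\frac{\mathrm d}{\mathrm dt}\frac G\Theta\le\frac1\theta\Big[6(1-\beta)e|\omega|-\frac{2\beta}{k}e^2-k\omega^2+CG\omega^2\Big]-cv^2+C\omega^2+C\theta E .$$

The gain condition means that $\frac34\le\beta<1$. Hence the first two terms in the bracket sum to at most

$$\frac{9(1-\beta)^2}{2\beta}\,k\omega^2\le\tfrac38k\omega^2 .$$

Since $G\to0$ and $\theta\to0$, it follows that, for large $t$,

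$$\frac{\mathrm d}{\mathrm dt}\frac G\Theta\le-c\,\frac{|\nu|^2}{\theta}+CE .$$

Thus $|\nu|^2/\theta$ is integrable, and by (14) so is $\xi^2/\theta$.

Now (15) shows that $k\log\theta+l_1\int_0^t\theta$ converges. For $Z=\exp\big(\frac{l_1}k\int_0^t\theta\big)$, this means that $\dot Z=l_1\theta Z/k$ has a finite positive limit. Therefore $l_1t\theta/k=t\dot Z/Z\to1$. ∎

### 5.2 No singular damping

When $d=0$, the pair $(\xi,\eta)$ can oscillate with unbounded frequency, of order $1/\theta$. The next lemma separates this oscillation from the slow motion. It involves the functions

$$\begin{aligned}
N(a)&=I+\beta ma^2,\\
r_1(a)&=\beta R_{11}a^2+(1+\beta)R_{12}a+R_{22},\\
r_2(a)&=R_{11}I^2-(1+\beta)R_{12}Ima+\beta R_{22}m^2a^2 .
\end{aligned}$$

All three are positive near $a=0$. They are positive for every $a$ if

$$l_2>2l_3\qquad\text{and}\qquad(1+\beta)^2R_{12}^2<4\beta R_{11}R_{22}. \tag{16}$$

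Condition (16) does not involve the inertia. It reduces to $l_2>2l_3$ when $\hat D$ and $D(0,0)$ are diagonal. For any given $D$ and $\hat D$, it holds when $l_3/l_2$ is small enough.

**Lemma 7.** *Let $W$ be quadratic and $d=0$. Let $h_0>0$ be such that $N,r_1,r_2>0$ whenever $l_3a^2\le2h_0$. Then there is $E_0>0$ with the following property. If a complete solution has $\mathcal H_d(0)\le h_0$ and $E\le E_0$ for all large $t$, then $E$ decays exponentially.*

**Proof.** See Appendix A. ∎

**Proposition 8.** *Let $W$ be quadratic and $d=0$.*

*(i) The initial states of colliding solutions form a non-empty set of Lebesgue measure zero.*

*(ii) For any gains, $(q,p)\to0$ exponentially along every complete solution of sufficiently small energy.*

*(iii) If (16) holds, $(q,p)\to0$ exponentially along every complete solution.*

**Proof.** (i) The set is non-empty by Proposition 4. Fix an energy bound and a time $t_0$. In the coordinates $(q,p)$, the divergence of the closed loop is $\operatorname{div}_pf$. This is bounded on the energy sublevel set.

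Let $0<\varepsilon<t_0$. A solution that collides before $t_0$ has bounded speed and satisfies $q\to0$. At some time $j\varepsilon<t_0$, with $j$ a non-negative integer, it therefore lies in $\{|q|\le C\varepsilon,\ |p|\le C\}$. This set has volume $O(\varepsilon^3)$. By Liouville's formula, the initial states corresponding to a given $j$ have volume at most $C\exp(Ct_0)\varepsilon^3$. There are at most $2t_0/\varepsilon$ values of $j$. Let $\varepsilon\to0$, and then take a countable union over energy bounds and times $t_0$.

(ii) Apply Lemma 7 with a small $h_0$, noting that $E\le C\mathcal H_d(0)$.

(iii) Lemma 7 applies for every $h_0$, so it suffices to prove that $E\to0$. Put

$$\kappa=\sqrt{2\beta l_2/I},\qquad \zeta=\kappa mv/l_2,\qquad \Gamma=\omega\cosh\zeta+\tfrac12\kappa a\sinh\zeta .$$

Then $\Gamma=O(|\nu|)$ and $\dot\zeta=-\kappa\xi/\theta+O(|\nu|)$. The terms in $a\xi/\theta$ and $\omega\xi/\theta$ cancel in $\dot\Gamma$, leaving

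$$\dot\Gamma=\frac{3l_2\cosh\zeta}{I}\,\frac{\xi^2}{\theta}+O(\sqrt E). \tag{17}$$

Since $E$ is integrable, there are $t_n\in[n,n+1]$ with $E(t_n)\to0$. Integrating (17) gives $\int_{t_n}^{t_{n+1}}\xi^2/\theta\to0$. By (12), $|\dot G|\le C(\xi^2/\theta+E)$. Hence the supremum of $G$ on $[t_n,t_{n+1}]$ tends to zero, and so $E\to0$. ∎

### 5.3 Changing the potential

**Proposition 9.** *Let $d=k/\theta^2$. Let $\varphi\in C^2[0,\infty)$ be non-decreasing and concave, with $\varphi(0)=0$.*

*(i) Replace $V$ in (3) by any $C^1$ function on $\{\theta\ne0\}$ that is bounded below. If some complete solution satisfies $|q|=O(\exp(-\varphi))$, then*

$$\int_0^\infty\dot\varphi^2\,\mathrm dt<\infty . \tag{18}$$

*(ii) If (18) holds, there is a function $W$, depending only on $\varphi$ and $k$, such that for every sleigh all solutions of (1), (3) are complete and satisfy $\sup_t|q(t)|\exp\varphi(t)<\infty$.*

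**Proof.** Put $\sigma=-\log\theta$. By (5), $\dot\sigma$ is square integrable on $[0,T)$. As in (Ferguson et al., 2018a), the Schwarz inequality then prevents $\theta$ from reaching zero in finite time.

(i) Hardy's inequality (Hardy et al., 1952) gives

$$\int_0^\infty\Big(\frac{\sigma(t)-\sigma(0)}{t}\Big)^2\mathrm dt\le4\int_0^\infty\dot\sigma^2\,\mathrm dt<\infty .$$

By concavity, $0\le\dot\varphi\le\varphi/t\le(\sigma+C)/t$. This proves (18).

(ii) Replace $\varphi$ by $\varphi+\log(1+t)$, which preserves (18). Define a non-increasing function $\psi$ on $\mathbb R$ by $\psi(\varphi(t))=k\dot\varphi(t)$, and $\psi=\psi(0)$ on $(-\infty,0]$. Set

$$W(\theta)=\int_{-\log\theta}^\infty\psi .$$

This is finite because $\int_0^\infty\psi=k\int_0^\infty\dot\varphi^2$, and it satisfies the assumptions on $W$ in (3). We have $\theta W'(\theta)=\psi(\sigma)$. Moreover $W'\ge k$ on $(0,1]$, since $\dot\varphi\ge(1+t)^{-1}\ge\exp(-\varphi)$.

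By Lemma 1, every solution is complete and $\theta\to0$. Thus (9) with $j=2$ shows that $\theta^2$ is integrable. Then (9) with $j=1$ gives

$$k\big(\sigma(t)-\sigma(s)\big)\ge\int_s^t\psi(\sigma)\,\mathrm dt'-C,\qquad 0\le s\le t .$$

Suppose that $\sigma(t)<\varphi(t)$. Let $s$ be the last earlier time with $\sigma(s)=\varphi(s)$, or $s=0$ if there is none. On $(s,t)$ we have $\psi(\sigma)\ge\psi(\varphi)=k\dot\varphi$. Hence $\sigma(t)\ge\varphi(t)-|\sigma(0)|-C/k$, and the claim follows from $|q|\asymp\theta$. ∎

For instance, with the original damping a suitable potential gives the rate $\exp(-\sqrt t/\log t)$. No potential that is bounded below gives $\exp(-\sqrt{t/\log t})$.

## 6. Example

The simulation in (Ferguson et al., 2018a) uses diagonal $D$ and $\hat D$, the gains $(l_1,l_2,l_3)=(2,\,0.5,\,0.8)$ and $d=0.1/\theta^2$. By Proposition 5, no solution of that system converges faster than $t^{-1/2}$.

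Lowering $l_3$ to $0.05$ satisfies both $l_2\ge8l_3$ and (16). Propositions 4, 5, 6 and 8 then give the following, for all values of $m$, $I$ and $l$.

| Coefficient $d$ | Colliding solutions | Complete solutions, as $t\to\infty$ |
|---|---|---|
| $0.1/\theta^2$ | none | $\lvert q\rvert\ge c\,t^{-1/2}$ |
| $0.1/\lvert\theta\rvert$ | none | $t\lvert\theta\rvert\to0.05$ and $p\to0$ |
| $0$ | a non-empty null set | $(q,p)\to0$ exponentially |

## 7. Conclusion

For the potential of Ferguson et al. (2018a), heading damping $d(|\theta|)$ cannot both protect every solution and bring any solution to rest with integrable error. Among power laws, the critical coefficient is $k/|\theta|$, and with suitable gains it attains the rate $1/t$. Under (16), removing the singular damping gives exponential regulation from almost every initial state.

The lower bounds concern the controllers considered here and do not apply to arbitrary feedback. We make no claim about boundedness of the control signal. We have also not decided invariance at large energy when $l_2\ne2l_3$, $\int_0^1d=\infty$ and $\liminf_{\theta\downarrow0}\theta\,d(\theta)=0$. Proposition 5 does not depend on the answer.

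## Appendix A. Proofs

**Proof of Lemma 2.** By (5), $|\nu|^2+d(\theta)\omega^2\le C\Delta$ with $C$ independent of $d$. From (4),

$$\frac{\mathrm d}{\mathrm dt}\Big(\frac{2mI}{3l_2}\omega^3\Big)=\frac{2m\omega^2\xi(3\xi+\beta a)}{\theta}+O(\Delta).$$

Both $\dot\omega$ and $\dot\eta$ are $O(|\xi|/\theta+d(\theta)|\omega|+1)$. Therefore

$$\frac{\mathrm d}{\mathrm dt}(\omega^2\xi\eta)=\omega^2\eta\dot\xi+\xi\omega(2\eta\dot\omega+\omega\dot\eta)=\frac{\omega^2\eta^2+O(|\omega|)(\xi^2+\omega^2\eta^2)}{\theta}+O(\Delta).$$

Combining these with (7) and $v-a\omega=\eta$, the left side of (10) equals

$$\frac{3l_2\xi^2+2\beta m\xi\omega\eta+(1+\beta^2m^2/l_2)\,\omega^2\eta^2+O(|\omega|)(\xi^2+\omega^2\eta^2)}{\theta}+\chi+O(\Delta).$$

The first three terms of the numerator sum to at least $2l_2\xi^2+\omega^2\eta^2$. The numerator is thus at least $l_2\xi^2$ when $|\omega|$ is small. No constant used depends on $d$. ∎

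**Proof of Lemma 7.** Put $\Omega=P/N$ and $\mu=mI/N$. Then

$$v=a\Omega+\frac IN\eta,\qquad \omega=\Omega-\frac{\beta ma}{N}\eta , \tag{19}$$

so $\Omega^2+\eta^2\asymp|\nu|^2$. Define the slow and fast energies

$$S=\tfrac12N\Omega^2+\tfrac12l_1\theta^2,\qquad F=\tfrac12\mu\eta^2+\tfrac12l_2\xi^2 .$$

Let $g=\xi^2+\eta^2$, and write $\approx$ for equality up to $O(E^{3/2}+Eg/\theta)$.

We have $\dot S=\Omega\dot P-\frac12\dot N\Omega^2+l_1\theta\omega$ and $\dot N=4\beta ma\xi\omega/\theta$. By (7),

$$\dot S=\frac{3l_2\xi^2\Omega}{\theta}+\frac{2\beta m\,\omega\Omega\,\xi(v-a\Omega)}{\theta}+l_1\theta(\omega-\Omega)+\Omega\chi .$$

The second term is $O(Eg/\theta)$ by (19). Next, (4) gives

$$\mu\dot\eta=-\frac{l_2\xi}{\theta}-\frac{ma}{N}\Big(\frac{3l_2\xi^2}{\theta}-l_1\theta\Big)+\frac{If_1-maf_2}{N}+O\Big(\frac{|\xi|\omega^2}{\theta}+E\Big).$$

Since $\dot\mu=O(E/\theta)$, it follows that

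$$\dot F\approx-\frac{3l_2\xi^2\omega}{\theta}-\frac{ma}{N}\eta\Big(\frac{3l_2\xi^2}{\theta}-l_1\theta\Big)+\eta\,\frac{If_1-maf_2}{N}.$$

Adding, and using (19) and $f=-R(0,0)\nu+O(E)$, we find

$$\dot S+\dot F\approx-r_1\Omega^2-\frac{r_2}{N^2}\eta^2+b_1\eta\Big(\frac{3l_2\xi^2}{\theta}-l_1\theta\Big)+b_2\eta\Omega , \tag{20}$$

where $b_1=-(1-\beta)ma/N$ and $b_2$ are smooth functions of $a$.

Now $\theta\dot\xi=\eta+O(E)$, while $\theta\dot\theta$, $\theta\dot a$ and $\theta\dot\Omega$ are all $O(E)$. The last two terms of (20) are therefore $\approx\dot K$, where

$$K=b_1(l_2\xi^3-l_1\theta^2\xi)+b_2\theta\xi\Omega=O(E^{3/2}).$$

Set

$$\mathcal V=S+F-K+\varepsilon m\theta\xi v+\varepsilon^2\theta P .$$

Choose first $\varepsilon$ and then $E_0$ small. By (6), (13) and (20), whenever $E\le E_0$,

$$\mathcal V\asymp E,\qquad \frac{\mathrm d}{\mathrm dt}\log\mathcal V\le-c+C\,\frac g\theta , \tag{21}$$

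with constants that remain valid as $E_0$ is decreased.

It remains to bound the average of $g/\theta$. Suppose that $E\le E_0$ on $[t,t+1]$, with $E_0\le\omega_0^2$. Since $d=0$, each of $\Psi$, $W'$, $\chi$ and $\Delta$ is $O(\sqrt E)$. Integrating (10) gives $\int_t^{t+1}\xi^2/\theta\le C\sqrt{E_0}$. From (4),

$$\frac{\mathrm d}{\mathrm dt}(\xi\eta)\ge\frac{\eta^2}{2\theta}-C\,\frac{\xi^2}{\theta}-CE ,$$

so $\int_t^{t+1}g/\theta\le C\sqrt{E_0}$ as well. For small $E_0$, (21) now shows that $\log\mathcal V$ falls by at least $c/2$ over each such unit interval, and that its increase within the interval is bounded. Hence $E$ decays exponentially. ∎
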